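# Worst-Case Limits of Non-Diagonal Rescaling for Equivalence between ℓ¹ and ℓ⁰ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sharon, Wright and Ma improve ℓ¹ error correction by applying a diagonal matrix $D$ to the residual, and leave open what a non-diagonal $D$ can do. We answer this in the worst case over $m\times n$ encoding matrices in general position, allowing $D$ to depend on the encoding matrix. Suppose that $n/m$ stays away from 0 and 1. Diagonal matrices then guarantee the correction of only boundedly many errors. Matrices with $N$ rows, where $N\ge m$ and $\ln N=o(m)$, guarantee $(1+o(1))\ln N/\ln\frac{m}{m-n}$ errors and no more. For $m=2n$, the best square $D$ thus guarantees $(1+o(1))\log_2m$ errors, against at most one for diagonal $D$. The governing quantity is the cost $P=\binom mT/\binom{m-n}T$ of information set decoding. To correct $T\le(m-n)/2$ errors, $n+O(PT^5\ln^2m)$ rows suffice for almost every encoding matrix, while an open set of encoding matrices requires $P\exp(-O(\sqrt T))$ rows.**

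## I. INTRODUCTION

Suppose that a message $x_0\in\mathbb R^n$ is encoded as $Ax_0\in\mathbb R^m$, and that a few entries are then corrupted arbitrarily, giving a vector $y$. If any $n$ rows of $A$ are independent, minimizing $\|y-Ax\|_0$ undoes up to $(m-n)/2$ corruptions. Minimizing $\|y-Ax\|_1$ is a linear program, and for random $A$ it corrects a constant fraction of errors [2]. For a particular $A$, however, it may fail on a single error.

When $A$ is dictated by the application, only the decoder can be changed. Sharon, Wright and Ma [1] minimize $\|D(y-Ax)\|_1$, and find the best diagonal $D$ by linear programming. Weights are used for the same purpose in robust regression [3]. Footnote 7 of [1] observes that a non-diagonal $D$ can destroy the sparsity of the error, and leaves open whether such a matrix can nevertheless help. This raises two questions:

1) *Square Rescaling:* How many errors can be corrected for every $A$, if $D$ may be any $m\times m$ matrix?
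2) *Rectangular Rescaling:* How many rows must $D$ have to correct a prescribed number of errors, up to the ℓ⁰ limit?

The closest earlier work is by Kelner, Koehler, Meka and Rohatgi, on preconditioned basis pursuit with correlated Gaussian measurements. They construct good preconditioners when the dependency graph has small treewidth [4]. They also give covariances for which, with $o(m)$ measurements, every preconditioner fails on some signal of polylogarithmic sparsity [4]. In [5], for $T\ge\log^{12}m$, a single distribution of $T$-sparse signals defeats every preconditioner of size $\exp(T/\log^{10}m)$ with probability at least $1/2-o(1)$, again with $o(m)$ measurements.

In those lower bounds the preconditioner depends on the covariance, but not on the measurement matrix itself. Here, as in [1], it depends on the matrix. This changes the problem: we will see that a large enough $D$ always reaches the ℓ⁰ limit. Our lower bound adapts the hard instances of [4], [5] to this setting and obtains the sharp constant in the exponent. Unlike [5], it concerns worst-case errors.

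**Contributions of this paper:** We show that rescaled ℓ¹ minimization has essentially the same worst-case cost as Prange's information set decoding [6], which guesses $n$ uncorrupted entries until it succeeds. In one direction, we build the guesses and their verification into a single ℓ¹ norm (Theorem 8). In the other, we construct encoding matrices for which no $D$ does substantially better (Theorem 13).

For rates $n/m$ bounded away from 0 and 1, these bounds answer the first question to first order, and determine the exponent in the second once $T/\ln m\to\infty$ (Corollary 14). The matching upper bound holds for every $A$ in general position when $T=o(m)$, and for almost every $A$ when $T$ is proportional to $m$.

**Organization of this paper:** §II defines the quantities to be compared. §III constructs the rescaling matrix. §IV proves the lower bound and combines the two results. §V describes what remains open.

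## II. RESCALING AND ℓ¹-ℓ⁰ EQUIVALENCE

### A. General rescaling matrices

Throughout, $A\in\mathbb R^{m\times n}$, $n\ge1$, $r\doteq m-n$, and $1\le T\le r/2$. We say that $A$ is in *general position* if any $n$ of its rows are independent, as assumed in [1]. We write $[m]=\{1,\dots,m\}$, and $v_I$ and $A_I$ for the entries and rows indexed by $I$. The letters $C,C_1$ denote absolute constants, and $C$ may change between statements.

*Definition 1:* A matrix $D\in\mathbb R^{N\times m}$ *corrects $T$ errors* for $A$ if
$$\|D(e-Ax)\|_1>\|De\|_1\qquad\text{whenever }\|e\|_0\le T,\ x\ne0.\tag{1}$$
The least number of rows of such a matrix is $N^*(A,T)$. The largest $T$ such that $N^*(A,T)\le N$ for every $A$ in general position is $T_{\rm wc}(m,n,N)$.

Condition (1) says that $x_0$ is the unique minimizer of $\|D(y-Ax)\|_1$ whenever $\|y-Ax_0\|_0\le T$. If the columns of $A$ form a basis of $\ker B$, it also says that every $T$-sparse $w_0$ is the unique minimizer of $\|Dw\|_1$ subject to $Bw=Bw_0$. Our results therefore apply to sparse signal reconstruction from $r$ measurements as well.

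### B. The information set bound

A random set of $n$ indices avoids $T$ given indices with probability $1/P$, where
$$P\doteq\binom mT\Big/\binom rT=\prod_{i=0}^{T-1}\frac{m-i}{r-i}.\tag{2}$$
Put $\lambda\doteq\ln(m/r)$. Each factor in (2) lies between $m/r$ and $2m/r-1\le(m/r)^2$, so its logarithm lies in $[\lambda,2\lambda]$.

For $1\le j\le r-T$, a random set of $n+j$ indices avoids $T$ given indices with probability
$$p_j\doteq\frac{\binom{m-T}{n+j}}{\binom m{n+j}}=\frac{\binom{r-j}T}{\binom mT}=\frac1P\cdot\frac{\binom{r-T}j}{\binom rj}\ \ge\ m^{-T}.\tag{3}$$

## III. ALGORITHM FOR COMPUTING A RESCALING MATRIX

In this section $A$ is in general position. Since (1) is unaffected by an invertible change of the variable $x$, we assume that the first $n$ rows of $A$ form the identity.

The construction rests on the identity $|a+b|+|a-b|=2\max(|a|,|b|)$. Let $b$ be a residual computed from a guessed set of entries, and let $a$ be a large multiple of a parity check on that set. If the check detects an error, the two terms are locally constant in $x$, and the wrong guess has no influence. We need enough guesses for the correct ones to outnumber the undetected wrong ones.

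For $|I|>n$, let $H(I)$ be the space of vectors $h$ supported in $I$ with $A^\top h=0$. Its dimension is $|I|-n$.

*Definition 2:* A *test* is a pair $(I,h)$ with $|I|>n$ and $h\in H(I)$. A *layered error* is a list of nonzero vectors, called layers, whose supports are disjoint and have total size at most $T$. For a given layered error, a test is *clean* if $I$ misses all these supports. It is *fooled* if some layer $f$ has $f_I\ne0$ and $h^\top f=0$. A nonempty finite list of tests is *reliable* if, for every layered error, more of its tests are clean than are fooled.

Layers account for errors whose entries have very different magnitudes.

*Proposition 3:* Let $(I_k,h_k)_{k\le K}$ be reliable. For all sufficiently small $\delta>0$ and every $e$ with $\|e\|_0\le T$, the set
$$F_\delta(e)\doteq\{k:\ e_{I_k}\ne0,\ |h_k^\top e|\le\delta\|e_{I_k}\|_1\}$$
has fewer elements than $\{k:e_{I_k}=0\}$.

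*Proof:* Otherwise there are counterexamples $e^{(\nu)}\neq0$ with $\delta_\nu\to0$. Passing to a subsequence, we may assume that they share a support $S$ and a set $F=F_{\delta_\nu}(e^{(\nu)})$.

Put $S_1=S$. While $S_l\ne\emptyset$, pass to a further subsequence along which
$$e^{(\nu)}_{S_l}\big/\|e^{(\nu)}_{S_l}\|_1\to f^l,$$
where vectors are extended by zero, and put $S_{l+1}=S_l\setminus\operatorname{supp}f^l$. This produces a layered error whose supports partition $S$. Its clean tests are those with $I_k\cap S=\emptyset$.

Given $k\in F$, let $f^l$ be the first layer whose support meets $I_k$. Then $I_k\cap S\subset S_l$, so
$$|h_k^\top e^{(\nu)}_{S_l}|=|h_k^\top e^{(\nu)}|\le\delta_\nu\|e^{(\nu)}_{S_l}\|_1.$$
In the limit, $h_k^\top f^l=0$. Every test in $F$ is therefore fooled, which contradicts reliability. ∎

To save rows, each guess will measure only a few linear functionals of $x$. By standard compressed sensing results [7], there is $\Phi\in\{0,\pm1\}^{s\times n}$ with $s\le CT\ln m$ such that $\|x_S\|_1<\|x_{S^c}\|_1$ for all nonzero $x\in\ker\Phi$ and all $|S|\le T$. One takes the identity if $n\le CT\ln m$. Otherwise a random sign matrix works with probability at least $9/10$.

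Consider the compact set of $x$ with $\|x\|_1=1$ and $\|x_S\|_1\ge1/2$ for some $|S|\le T$. On this set $\|\Phi x\|_1$ has a positive minimum. Any smaller $\varepsilon>0$ satisfies
$$\|\Phi x\|_1+\varepsilon(\|x_{S^c}\|_1-\|x_S\|_1)>0\qquad(x\ne0,\ |S|\le T).\tag{4}$$
Denote the rows of $\Phi$ by $\phi_1^\top,\dots,\phi_s^\top$.

*Proposition 4:* Take the tests and $\delta$ as in Proposition 3. Let $u^+_{ki},u^-_{ki}$ be any vectors supported in $I_k$ with $A^\top u^\pm_{ki}=\phi_i$, and let $\mu\delta>\max\|u^\pm_{ki}\|_\infty$. Let $D$ consist of $\varepsilon$ times the first $n$ rows of the $m\times m$ identity, together with the $2sK$ rows
$$d^\pm_{ki}\doteq\mu h_k\pm u^\pm_{ki}\qquad(k\le K,\ i\le s).\tag{5}$$
Then $D$ corrects $T$ errors.

*Proof:* Fix $e$ and $x$ as in (1). Write $a_\pm=(d^\pm_{ki})^\top e$ and $z=\phi_i^\top x$. The pair (5) contributes
$$|a_+-z|+|a_-+z|-|a_+|-|a_-|\tag{6}$$
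to $\|D(e-Ax)\|_1-\|De\|_1$. There are three cases.

- If $e_{I_k}=0$, then $a_\pm=0$ and (6) equals $2|z|$.
- If $k\in F_\delta(e)$, then (6) is at least $-2|z|$.
- Otherwise $\mu|h_k^\top e|>\mu\delta\|e_{I_k}\|_1\ge|(u^\pm_{ki})^\top e|$. Thus $a_+$ and $a_-$ have the same sign, and (6) is nonnegative by the triangle inequality.

By Proposition 3, the rows (5) contribute at least $2\|\Phi x\|_1$ in total. With $S=[n]\cap\operatorname{supp}e$, the first $n$ rows contribute
$$\varepsilon(\|e_{[n]}-x\|_1-\|e_{[n]}\|_1)\ge\varepsilon(\|x_{S^c}\|_1-\|x_S\|_1).$$
The sum is positive by (4). ∎

It remains to find a short reliable list. Some wrong guesses cannot be detected by any parity check.

*Definition 5:* A set $I$ is *ambiguous* for a layered error if $f_I=A_Ix$ for some layer $f$ and some $x\ne0$. An integer $1\le j\le r-T$ is *admissible* if, for every layered error, the fraction of $(n+j)$-sets that are ambiguous is at most $(1-\frac1{2T})p_j$.

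A *random test of order $j$* is drawn as follows. Choose a uniformly random $(n+j)$-set $I$ and take a basis of $H(I)$. Let $h$ be a combination of the basis vectors with independent uniform coefficients in $\{1,\dots,\lceil4T^2/p_j\rceil\}$.

*Proposition 6:* If $j$ is admissible, then $K=\lceil C_1T^4\ln m/p_j\rceil$ independent random tests of order $j$ form a reliable list with probability at least $9/10$.

*Proof:* Write $p=p_j$ and $\gamma=1/(4T)$. If $f_I$ is outside the column span of $A_I$, some basis vector of $H(I)$ is not orthogonal to $f$. In that case $h^\top f=0$ has probability at most $p/(4T^2)$. There are at most $T$ layers, so a fixed layered error fools a random test with probability at most
$$\Big(1-\frac1{2T}\Big)p+\frac p{4T}=(1-\gamma)p.\tag{7}$$

To treat all layered errors at once, we use a sample compression argument in the manner of [8]. A *label* consists of disjoint nonempty sets $S_l\subset[m]$ of total size at most $T$, and sets $Q_l\subset[K]$ with $|Q_l|\le|S_l|$. It can be encoded by $T$ entries, each blank or consisting of a coordinate, a layer number and an optional test number. Hence there are at most $(1+mT(K+1))^T\le(2m^2K)^T$ labels.

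Call a label *consistent* if, for each $l$, some vector $f^l$ with support exactly $S_l$ is orthogonal to all $h_k$, $k\in Q_l$. Say that it *captures* $(I,h)$ if, for some $l$,
$$I\cap S_l\ne\emptyset\quad\text{and}\quad h_{S_l}\in\operatorname{span}\{(h_k)_{S_l}:k\in Q_l\}.$$
For every layered error $(f^l)$, some consistent label captures all the fooled tests in the list. Indeed, take $S_l=\operatorname{supp}f^l$, and let $Q_l$ index a maximal independent subfamily of $\{(h_k)_{S_l}:h_k^\top f^l=0\}$.

Now fix a label and condition on the at most $T$ tests that it names. If it is consistent, fix vectors $f^l$ witnessing this. Every captured test is fooled by $(f^l)$. By (7), the remaining tests are captured independently, each with probability at most $(1-\gamma)p$. By Bernstein's inequality, the probability that the label is consistent and captures more than $(1-2\gamma/3)pK+T$ tests is at most $\exp(-\gamma^2pK/18)$.

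By Chernoff's inequality, the same bound holds for the probability that fewer than $(1-\gamma/3)pK$ tests miss a given $T$-set. Since $p\ge m^{-T}$, we have $4m^2K\le8C_1m^{8T}$. The total probability of all these events is thus at most
$$(8C_1m^{8T})^T\exp(-C_1T^2\ln m/288),$$
which is below $1/10$ for large $C_1$. If none occurs, the list is reliable, because $\gamma pK/3>T$. ∎

We will use the following consequence of a theorem of Brakensiek, Gopi and Makam [9, Theorem 1.12]. For almost every $A$, every $y\in\mathbb R^m$, every $L\ge1$ and all distinct $x_0,\dots,x_L$,
$$\sum_{l=0}^L\|y-Ax_l\|_0>Lr.\tag{8}$$
Their theorem gives this property for the kernel of a generic $r\times m$ matrix. It transfers to almost every $A$ because the kernel of a Gaussian $r\times m$ matrix and the column span of a Gaussian $m\times n$ matrix have the same distribution.

*Proposition 7:*

(a) If $A$ satisfies (8), then $j=1$ is admissible, and $1/p_1\le2P$.

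(b) Every $j$ with $T\le j\le r-T$ is admissible.

(c) If $T\le r/4$, then $j=\min(T,\lceil\ln 2P\rceil)$ is admissible, and $1/p_j\le3P^{1+2T/r}$.

*Proof:* For a layer $f$ with $t$ nonzero entries, let $Z(x)=\{i:(Ax)_i=f_i\}$. A set is ambiguous because of $f$ exactly when it lies in $Z(x)$ for some $x\ne0$. For such $x$ the vector $Ax$ has at most $n-1$ zeros, so
$$|Z(x)|\le n+t-1.\tag{9}$$
Hence no $(n+j)$-set is ambiguous when $j\ge T$, which proves (b).

For (a), let $x_1,\dots,x_L$ be the nonzero vectors with $|Z(x_l)|=n+k_l>n$. There are finitely many, since $n$ entries of $Ax$ determine $x$. If $L\ge1$, then (8) with $y=f$ and $x_0=0$ gives $\sum_lk_l\le t-1$. Over all layers, these excesses therefore sum to at most $T-1$. For $k\le T$,
$$\binom{n+k}{n+1}=\frac k{n+1}\binom{n+k}n\le\frac kT\binom{n+T}{n+1}\le\frac kT\binom{m-T}{n+1}.$$
Summing and using (3), the ambiguous fraction is at most $(1-1/T)p_1$. Also $1/p_1=Pr/(r-T)\le2P$.

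For (c), admissibility follows from (b) if $j=T$. Otherwise, draw the elements of $I$ in random order. For a given layer, the first $n$ determine $x$. If $x\ne0$, then by (9) the other $j$ lie in $Z(x)$ with probability at most $\binom tj/\binom rj$. Summing over layers, the ambiguous fraction is at most
$$\frac{\binom Tj}{\binom rj}=p_jP\,\frac{\binom Tj}{\binom{r-T}j}\le p_jP\,3^{-j}\le\frac{p_j}2.$$
In both cases $j\le T\le r/4$ and $j\le\ln P+2$, so
$$\frac1{p_j}=P\prod_{i=0}^{j-1}\Big(1+\frac T{r-T-i}\Big)\le P\exp(2Tj/r)\le3P^{1+2T/r}.\qquad∎$$

These propositions give the following algorithm.

---

**Algorithm 1** Computing a rescaling matrix

**Input:** $A$, $T$, and an admissible $j$.

1. Choose $\Phi$, and choose $\varepsilon$ as in (4).
2. Draw $K=\lceil C_1T^4\ln m/p_j\rceil$ random tests $(I_k,h_k)$ of order $j$.
3. For each $k,i$, find $u^+_{ki}=u^-_{ki}$ supported in $I_k$ with $A^\top u^\pm_{ki}=\phi_i$.
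4. Choose $\delta$ and $\mu$ as in Propositions 3 and 4.

**Output:** The matrix $D$ of Proposition 4.

---

*Theorem 8:* Let $1\le T\le r/2$ and $\Gamma\doteq CT^5\ln^2m$.

(a) For almost every $A$, $\ N^*(A,T)\le n+\Gamma P$.

(b) For every $A$ in general position and $T\le j\le r-T$, $\ N^*(A,T)\le n+\Gamma/p_j$. If moreover $\Gamma/p_j\le j$, then an invertible $m\times m$ matrix corrects $T$ errors.

(c) For every $A$ in general position and $T\le r/4$, $\ N^*(A,T)\le n+\Gamma P^{1+2T/r}$.

*Proof:* By Propositions 4 and 6, Algorithm 1 succeeds with probability at least $4/5$. Its output has $n+2sK=n+O(T^5\ln^2m/p_j)$ rows. Proposition 7 now gives the three bounds.

For invertibility, we have $2sK\le j$. Choose $\mu$ large enough that its defining inequality survives adding any one basis vector of $H(I_k)$ to $u^\pm_{ki}$. Process the rows (5) in turn. Let $U$ be the span of the first $n$ rows of $D$ and the $l<j$ rows already processed.

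The first $n$ rows span a complement of $\ker A^\top$, so $\dim(U\cap\ker A^\top)\le l<\dim H(I_k)$. Some basis vector $b$ of $H(I_k)$ thus lies outside $U$. If the current row $d^\pm_{ki}$ lies in $U$, add $b$ to $u^\pm_{ki}$. At the end all rows are independent, and Proposition 4 still applies. Complete them to a basis of $\mathbb R^m$ with vectors from $\ker A^\top$. These last rows add the same amount to both sides of (1). ∎

Part (b) with $j=T$ shows that the ℓ⁰ limit can be reached for every $A$ in general position.

For rational $A$, the construction takes time polynomial in $K$ and the bit length of $A$. Use integer bases for the spaces $H(I)$. Only $\varepsilon$ and $\delta$ need attention, and both can be set to $2^{-\ell}$ with $\ell$ polynomially bounded. For $\varepsilon$, the minimum preceding (4) is the positive value of a linear program with small integer coefficients, once $S$ and an orthant are fixed.

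For $\delta$, a violation of Proposition 3 with support $S$, signs $\sigma_i$ and exceptional set $F$ gives, after scaling, a solution of
$$\sigma_ie_i\ge1\quad(i\in S),\qquad\pm h_k^\top e\le\delta\sum_{i\in I_k\cap S}\sigma_ie_i\quad(k\in F).$$
Conversely, for these data every solution, at any $\delta$, is a violation. The polyhedron has a vertex if it is nonempty. By Cramer's rule, feasibility therefore depends only on the signs of minors of order at most $T+1$. These are integer polynomials in $\delta$ with coefficients of polynomial bit length. By Cauchy's root bound their signs are constant on $(0,2^{-\ell}]$, so infeasibility for small $\delta$ implies infeasibility at $2^{-\ell}$.

## IV. CONSTRUCTING ENCODING MATRICES THAT RESIST RESCALING

The diagonal case shows what a hard encoding matrix should look like.

*Example 9 (Diagonal rescaling):* Partition $[m]$ into $n$ nonempty blocks of size at most $b=\lceil m/n\rceil$, and let the columns of $G$ be their indicator vectors. Take $A$ in general position with all entries of $A-G$ at most $1/(bn)$ in magnitude.

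Given a diagonal $D$, pick the block with the largest total weight $W=\sum|D_{ii}|$. Let $x$ be the corresponding coordinate vector. Let $e$ be the indicator of the $\lfloor b/2\rfloor+1$ heaviest indices of that block, or of the whole block if it is smaller. Then
$$\|D(e-Ax)\|_1\le\Big(\frac12-\frac1{2b}\Big)W+\frac Wb\le\|De\|_1.$$
So no diagonal matrix corrects more than $\lceil m/n\rceil/2$ errors for $A$.

A non-diagonal $D$ can subtract two entries of a block, which cancels $G$ and exposes $A-G$. Following the idea of [4], [5], we choose a sparse $G$ that only dense rows can cancel. The next proposition lets a few errors remove those rows exactly, however large their entries are.

*Proposition 10:* Suppose that $D$ corrects $T$ errors, and let $R\subset[m]$ with $|R|\le T$. Then the submatrix $D'$ of rows that vanish on $R$ corrects $T-|R|$ errors.

*Proof:* Choose $f$ supported in $R$ with $d^\top f\ne0$ for every row $d$ outside $D'$. Let $\|e\|_0\le T-|R|$ and $x\ne0$. Apply (1) to $e+\tau f$ and to $e-\tau f$, and add the two inequalities. For large $\tau$, each row outside $D'$ contributes exactly $2\tau|d^\top f|$ to each side. What remains is $2\|D'(e-Ax)\|_1>2\|D'e\|_1$. ∎

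*Proposition 11:* Suppose that each column of $G\in\mathbb R^{m\times n}$ has at most $w\le T$ nonzero entries, and that any $k\le n$ rows of $G$ are independent. Then every $A$ in a neighborhood of $G$ satisfies
$$N^*(A,T)\ge\binom m{T-w}\Big/\binom{m-k}{T-w}.\tag{10}$$

*Proof:* By compactness there is $c>0$ with $\|G^\top d\|_1\ge c\|d\|_1$ whenever $\|d\|_0\le k$. Suppose that every row of $A-G$ has ℓ¹ norm less than $c$. Then
$$\|(G-A)^\top d\|_1\le\|G^\top d\|_1\qquad(\|d\|_0\le k).\tag{11}$$

Assume that $D$ corrects $T$ errors with fewer rows than (10) requires. A row with more than $k$ nonzero entries vanishes on a random $(T-w)$-set with probability at most $\binom{m-k}{T-w}/\binom m{T-w}$. So there is a $(T-w)$-set $R$ on which no such row vanishes. Proposition 10 gives a matrix $D'$ that corrects $w$ errors and has only $k$-sparse rows.

Apply (1) to $D'$, with $x$ the $i$-th coordinate vector and $e=Gx$. Summing over $i$ gives
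$$\sum_d\|(G-A)^\top d\|_1>\sum_d\|G^\top d\|_1,$$
where $d$ ranges over the rows of $D'$. This contradicts (11). ∎

For (10) to approach $P$, we need $k$ close to $n$ while $w$ is small. We obtain this from a random concentrator, in the manner of Pinsker [10], keeping track of the rate. Write $\rho=n/m$ and $\alpha=1+\ln(1/\rho)$.

*Proposition 12:* Let $\Delta\ge64\alpha$ be an integer, and put $g=\lceil64\alpha\rho r/\Delta\rceil$. There is $G\in\mathbb R^{m\times n}$ with at most $\Delta\lceil m/n\rceil$ nonzero entries per column, any $n-g$ of whose rows are independent.

*Proof:* Note that $1\le g\le n$. Fix a map $\psi:[m]\to[n]$ whose fibers have size $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$. These sizes lie between $m/(2n)$ and $2m/n$. Draw independent uniform permutations $\pi_1,\dots,\pi_\Delta$ of $[m]$, and join row $i$ to the columns $\psi(\pi_a(i))$. Each column has at most $\Delta\lceil m/n\rceil$ neighbors.

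We show that, with positive probability, every set of $t\le n-g$ rows has at least $t$ neighbors. Fix a set $X$ of $t$ rows and a set $Y$ of $t$ columns. The probability that $\psi(\pi_a(X))\subset Y$ is at most
$$q_t\doteq\min\big\{(2t/n)^t,\ (1-t/m)^{(n-t)m/(2n)}\big\}.$$
The first bound holds because $|\psi^{-1}(Y)|\le2tm/n$. The second holds because a random set of size $|\psi^{-1}(Y^c)|$ must miss $X$. It suffices to prove that the numbers $E_t=\binom mt\binom ntq_t^\Delta$ sum to less than 1.

If $t\le n/6$, put $v=n/(2t)\ge3$. The usual bound on binomial coefficients gives
$$E_t\le\big(4\exp(\alpha+1)\,v^{2-\Delta}\big)^t\le4^{-t}.$$

If $t>n/6$, put $l=n-t\ge g$, $\xi=t/m$ and $\beta=-\ln(1-\xi)\ge\xi$. From $\xi\ln(1/\xi)\le1-\xi$ we get $\ln(1/\xi)\le(1-\xi)(1+\ln(1/\xi))$. Since $\xi>\rho/6$,
$$\ln\binom mt\le m\xi\ln\frac1\xi+m(1-\xi)\beta\le(m-t)\beta\Big(2+\ln\frac1\xi\Big)\le4\alpha\beta(r+l).$$
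Using $\binom nt\le\binom mt$, we obtain
$$\ln E_t\le\beta\Big(8\alpha r+8\alpha l-\frac{\Delta l}{2\rho}\Big).$$
By the choices of $g$ and $\Delta$, both $8\alpha r$ and $8\alpha l$ are at most $\Delta l/(8\rho)$. Hence
$$\ln E_t\le-\frac{\beta\Delta l}{4\rho}\le-\frac{\Delta l}{24}\le-2l.$$
Altogether, $\sum_tE_t\le\sum_{t\ge1}4^{-t}+\sum_{l\ge1}\exp(-2l)<1$.

Fix a graph with this property. By Hall's theorem, any $n-g$ rows can be matched to distinct columns. Put algebraically independent entries on the edges and zeros elsewhere. Each matching then gives a nonzero minor. ∎

*Theorem 13:* Let $1\le T\le r/2$ and $\Lambda\doteq\ln\frac1{\rho(1-\rho)}$. There is a nonempty open set of matrices $A\in\mathbb R^{m\times n}$ in general position for which
$$N^*(A,T)\ge P\exp\Big(-C\big(\Lambda+\sqrt{\Lambda\rho T}\big)\Big).\tag{12}$$

*Proof:* Put $\kappa=\lambda/\rho$. Take $G$ from Proposition 12 with
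$$\Delta=\Big\lceil64\alpha+\sqrt{\alpha\rho T/\kappa}\Big\rceil,\qquad w=\Delta\lceil m/n\rceil\le2\Delta/\rho.$$
If $w\le T$, Proposition 11 with $k=n-g$ shows that, near $G$,
$$\ln N^*(A,T)\ge\sum_{i=0}^{T-w-1}\ln\frac{m-i}{r+g-i}\ge\ln P-2w\lambda-\frac{2Tg}r.\tag{13}$$
Here we dropped $w$ factors of (2), and used $\ln(1+g/(r-i))\le2g/r$ for the others. If $w>T$, the last expression in (13) is negative, so the bound holds for every $A$.

By the choices of $\Delta$ and $g$,
$$2w\lambda+\frac{2Tg}r\le4\Delta\kappa+1+\frac{128\alpha\rho T}\Delta\le1+260\alpha\kappa+132\sqrt{\alpha\kappa\rho T}.$$
Now $\Lambda>1$. If $\rho\le1/2$, then $\kappa\le2$ and $\alpha\le2\Lambda$. If $\rho\ge1/2$, then $\alpha\le2$ and $\kappa\le2\Lambda$. So $\alpha\kappa\le4\Lambda$, which gives (12). Finally, intersect the neighborhood of $G$ with the open dense set of matrices in general position. ∎

We can now answer the two questions of §I.

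*Corollary 14:* Let $m\to\infty$ with $n/m$ in a fixed compact subinterval of $(0,1)$.

(a) For square rescaling,
$$\frac{\ln m}\lambda-O(\ln\ln m)\le T_{\rm wc}(m,n,m)\le\frac{\ln m}\lambda+O(\sqrt{\ln m}).$$
The lower bound is attained with invertible $D$, computable in randomized polynomial time for rational $A$.

(b) If $N\ge m$ and $\ln N=o(m)$, then $T_{\rm wc}(m,n,N)=(1+o(1))\ln N/\lambda$.

(c) If $T\le r/2$ and $T/\ln m\to\infty$, then $\operatorname{ess\,sup}_AN^*(A,T)=P^{1+o(1)}$.

*Proof:* Here $\lambda$ and $\Lambda$ lie between positive constants. Theorem 13 gives matrices with
$$\ln N^*(A,T)\ge\ln P-O(\sqrt T)\ge\lambda T-O(\sqrt T).$$
This exceeds $\ln N$ at $T=\lceil\ln N/\lambda+c\sqrt{\ln N}\rceil$ for a large constant $c$. That proves the upper bounds in (a) and (b). The first inequality and Theorem 8(a) prove (c).

For the lower bound in (a), take $T=\lfloor(\ln m-9\ln\ln m)/\lambda\rfloor$ and $j=\lceil m/\ln m\rceil$. By (3),
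$$\frac1{p_j}\le\Big(\frac m{r-j-T}\Big)^T=O(\exp(\lambda T))=O(m/\ln^9m).$$
Hence $\Gamma/p_j=O(m/\ln^2m)\le j$ for large $m$, and Theorem 8(b) applies. Since $K\le m$, the running time is polynomial.

For the lower bound in (b), fix $\eta\in(0,1)$ and take $T=\lfloor(1-\eta)\ln N/\lambda\rfloor=o(m)$. Then $\Gamma P^{1+2T/r}=N^{1-\eta+o(1)}$. This is eventually less than $(r/m)N\le N-n$, so Theorem 8(c) applies. ∎

*Example 15 (Rate one half):* Let $m=2n$. The worst-case guarantees are as follows.

| Rescaling matrix | Errors guaranteed | Encoding matrices covered |
|---|---|---|
| Diagonal | at most $1$ | all in general position |
| Square | $(1+o(1))\log_2m$ | all in general position |
| $m^a$ rows, fixed $a\ge1$ | $(a+o(1))\log_2m$ | all in general position |
| $2^{(\theta+o(1))m}$ rows | $\lfloor m/4\rfloor$, the ℓ⁰ limit | almost all |

Here $\theta=H_2(1/4)-1/2=0.311\ldots$, where $H_2$ is the binary entropy. No smaller exponent suffices.

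## V. DISCUSSIONS

Non-diagonal rescaling does enlarge the range of ℓ¹-ℓ⁰ equivalence. At a fixed rate, one change of basis corrects logarithmically many errors for every encoding matrix in general position. No matrix of polynomial size can guarantee more than that order.

These results concern exact recovery by decoders of the form $\min_x\|D(y-Ax)\|_1$. They do not give a faster algorithm than information set decoding, and Theorem 13 does not restrict other decoders. The matrices produced by Algorithm 1 may be very ill-conditioned, and we prove no bound on their sensitivity to dense noise.

Two gaps remain. First, at a fixed rate, our upper and lower bounds differ by $\exp(O(\sqrt T))$ and polynomial factors. We do not know whether rescaling can always save a superpolynomial factor over $P$. Second, when $T$ is proportional to $m$, the matching upper bound excludes a null set of encoding matrices, on which we have only Theorem 8(b) and (c). Removing this exception by our method would require a better bound on ambiguous sets for arbitrary real codes in general position.
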